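# An optimal format for sharing posteriors in meta-analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blomstedt et al. proposed treating published posteriors as the data of a meta-analysis, and asked how a posterior should be stored for this purpose. We answer the question for studies with arbitrary unknown likelihoods and for all population models with Lipschitz log-density, chosen after publication. Their update rule is inconsistent for some populations whenever a non-atomic posterior is replaced by a finite weighted sample, however constructed. We replace the integral in the rule by a maximum and store a Poisson thinning of the posterior draws. The stored list of order $k$ has expected length $kS(\pi)$, where $S(\pi)$ is the Leinster–Cobbold diversity of the posterior. The new update is consistent already for $k=1$. In regular parametric models, its expected Kullback–Leibler divergence from the hierarchical posterior based on all raw data is at most $C/k$, uniformly in the number of studies. The size is optimal, including its constant. Every valid monotone scheme needs $S(\pi)$ points on average, and on a fine grid no code matches the efficiency of the list with asymptotically fewer bits in the worst case.

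## 1 Introduction

A Bayesian study ends with a posterior distribution, which is often expensive to compute and may be all that later researchers see. Blomstedt et al. (2019) proposed using such posteriors as the inputs of a meta-analysis. Studies $j=1,\dots,J$ have local effects $\theta_j$ and data $D_j$, linked by the random-effects model

$$\varphi\sim Q,\qquad \theta_j\sim P_\varphi,\qquad D_j\sim F_j(\cdot\mid\theta_j).$$

Let $\Pi_j$ be the posterior of $\theta_j$ under a reference prior $\nu$, and let $e^{f_\varphi}$ be the density of $P_\varphi$ with respect to $\nu$. Their *superposterior* for the overall effect is

$$Q^*(d\varphi)\propto Q(d\varphi)\prod_{j=1}^J\int e^{f_\varphi}\,d\Pi_j. \tag{1}$$

It requires neither the data nor the likelihoods $F_j$. They therefore advocate public repositories of posteriors, and they leave open the question of the optimal format in which to store and share them.

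### 1.1 Problem description and proposed solution

A format must be finite, and it must be fixed before anyone knows the population model or the number of studies. The usual choice is a set of posterior draws. A sample average is unbiased for the integral in (1), but its logarithm is biased, and this bias is added $J$ times. A deposit that is adequate for a small meta-analysis can therefore fail in a large one. We ask two questions:

1. Is there a format whose size need not grow with $J$?
2. How small can such a format be?

Let the effects lie in a compact metric space $(\Theta,d)$ of diameter $\Delta$, and let $\mathcal F$ be the set of 1-Lipschitz functions on $\Theta$. A study knows only that future population models will have $f_\varphi\in\mathcal F$.

**The format.** To store a posterior $\pi$, take independent draws $x_1,x_2,\ldots$ from it. Stamp them with the arrival times $t_1<t_2<\cdots$ of an independent unit-rate Poisson process. Say that draw $l$ *dominates* draw $i$ if

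$$t_l<t_i\,e^{-d(x_i,x_l)}.$$

The *archive of order $k$*, written $\mathcal A_k(\pi)$, consists of the pairs $(x_i,t_i)$ dominated by fewer than $k$ others. A draw with $t_i>e^\Delta t_k$ is dominated by each of the first $k$, so the construction stops after $ke^\Delta$ draws on average.

**The update.** For $f\in\mathcal F$, the *leaders* are the $k$ archived points with the largest values of $f(x_i)-\log t_i$. Put

$$\hat\ell(f)=\frac1k\max_{B\subset\mathcal A_k(\pi),\ |B|=k}\ \sum_{(x,t)\in B}\{f(x)-\log t\}. \tag{2}$$

Given independently generated archives of $\Pi_1,\dots,\Pi_J$, we replace (1) by

$$\hat Q(d\varphi)\propto Q(d\varphi)\exp\Big\{\sum_{j=1}^J\hat\ell_j(f_\varphi)\Big\}. \tag{3}$$

This answers the first question. The answer to the second is governed by

$$S(\pi)=\int s_\pi\,d\pi,\qquad s_\pi(x)=\Big(\int e^{-d(x,y)}\,\pi(dy)\Big)^{-1}, \tag{4}$$

which is the diversity of order zero of Leinster and Cobbold (2012). On an interval of length $a$ with $d(x,y)=\lambda|x-y|$, its largest possible value is $1+\lambda a/2$ (Leinster and Roff, 2021). If $\lambda a=20$, for example, at most 11 points per study, on average, suffice for consistency.

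### 1.2 An illustrative example

Let $\theta_j\sim\mathrm{Bernoulli}(\varphi)$, with $\varphi$ in a compact subinterval of $(0,1)$, and let $\nu$ be uniform on $\{0,1\}$. Suppose each study observes its effect correctly with probability $3/4$. If the truth is $\varphi_0$, a posterior draw equals 1 with probability $3/8+\varphi_0/4$. With one draw per study, rule (1) estimates this number instead of $\varphi_0$.

Now let $t^{(0)}$ and $t^{(1)}$ be the times of the first draws equal to 0 and to 1. These are the only draws that can enter the archive of order 1. The two times are independent exponentials with rates $\pi(0)$ and $\pi(1)$, so

$$\max\Big\{\frac{1-\varphi}{t^{(0)}},\frac{\varphi}{t^{(1)}}\Big\}\ \overset{d}{=}\ \frac{(1-\varphi)\pi(0)+\varphi\,\pi(1)}{E},\qquad E\sim\mathrm{Exp}(1).$$

Up to a constant, the left side is the factor in (3) and the numerator on the right is the factor in (1). The error has the same law for every $\varphi$, so it favours no value of $\varphi$ as studies accumulate.

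### 1.3 Further discussion of the setting

The scale of $d$ says how steep future log-densities may be. A multiple of the Euclidean metric covers any smooth family of positive densities with a compact parameter set, together with all of its mixtures. The likelihoods $F_j$ are arbitrary Markov kernels and may differ between studies. A study that reveals $\theta_j$ exactly is allowed.

We write $\pi(h)=\int h\,d\pi$, $\operatorname{osc}(h)=\sup h-\inf h$, and

$$\pi_f(dx)=\frac{e^{f(x)}\pi(dx)}{\pi(e^f)},\qquad \mathcal F_\nu=\{f\in\mathcal F:\nu(e^f)=1\}.$$

The symbols $\mathbb E_f$ and $\mathbb E_\nu$ denote expectation when the effects are drawn from $\nu_f$ and from $\nu$. For $f\in\mathcal F_\nu$, the law of $(\theta_j,D_j)$ in the first case has density $e^{f(\theta_j)}$ with respect to the second. Hence $D_j$ has likelihood $\Pi_j(e^f)$, and $\theta_j$ has conditional law $\Pi_{j,f}$ given $D_j$. In particular, $Q^*$ is the hierarchical posterior given all the raw data.

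A study may have used its own prior $\nu'$, provided that $d\nu/d\nu'$ is positive and bounded. It then draws from its own posterior and divides $t_i$ by $(d\nu/d\nu')(x_i)$. This gives the archive of $\Pi_j$ up to a common factor in the times, which does not affect (3). The meta-analyst need not know $\nu'$.

### 1.4 Summary of contributions

- The archive has expected size exactly $kS(\pi)$. It supplies $k$ exact draws under any admissible changes of prior, even adaptive ones (Theorem 2.1).
- The update (3) concentrates at any fixed order, including in nonparametric models. Its expected divergence from the full-data posterior obeys a finite-sample bound, which in parametric models is $C/k$ for all $J$ (Theorems 2.2, 3.1 and 3.2).
- Rule (1) is valid for a stored measure if and only if that measure is calibrated. This excludes all finite weighted samples of non-atomic posteriors (Theorem 4.1).
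- The least expected number of points in a valid monotone scheme is exactly $S(\pi)$. The archive also attains the minimax number of bits among all codes, with the sharp constant (Theorems 4.2 and 4.3).

### 1.5 Organization of the paper

Section 2 gives the finite-sample properties of the method, and Section 3 treats many studies. Section 4 establishes optimality. Section 5 discusses related work and the origins of the construction, and Section 6 concludes. The proofs are in the appendices.

## 2 Meta-analysis from archived posteriors

**Theorem 2.1.** *Let $\pi$ be any probability measure on $\Theta$ and let $k\ge1$.*

*(a) The expected number of archived points in a Borel set $B$ is $k\int_B s_\pi\,d\pi$. In particular, $\mathbb E|\mathcal A_k(\pi)|=kS(\pi)$.*

*(b) For each fixed $f\in\mathcal F$, the leaders, taken in order, are $k$ independent draws from $\pi_f$. The error $\hat\ell(f)-\log\pi(e^f)$ is integrable, and its law depends only on $k$.*

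*(c) Using the archive alone, one can answer $k$ successive queries $f_1,\dots,f_k\in\mathcal F$ so that the $r$th answer has law $\pi_{f_r}$ given the past. Each query may depend on earlier answers and on randomness independent of the archive.*

### 2.1 Updating belief on the overall effect

The next bound assumes nothing about how the posteriors arose.

**Theorem 2.2.** *Fix any probability measures $\Pi_1,\dots,\Pi_J$, any hyperprior $Q$ with $f_\varphi\in\mathcal F_\nu$, and any $g\in\mathcal F$. With the expectation taken over the archives,*

$$\mathbb E\,\mathrm{KL}(Q^*;\hat Q)\le\log\int\exp\Big\{\frac{J\operatorname{osc}(f_\varphi-g)^2}{8k}\Big\}\,Q^*(d\varphi). \tag{5}$$

When $Q^*$ has width of order $J^{-1/2}$, the factor $J$ cancels. Theorem 3.2 makes this precise.

**Remark 1 (Exact confidence sets).** At the true $\varphi$, the first leaders for $f_\varphi$ in the $J$ archives are marginally an i.i.d. sample from $P_\varphi$. Apply to them any level-$\alpha$ test of $P_\varphi$ designed for observed effects. The values of $\varphi$ not rejected form a confidence set with coverage at least $1-\alpha$, for every $J$ and all likelihoods.

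### 2.2 Post-hoc refinement of local posteriors

Blomstedt et al. refine the $j$th posterior to $\Pi_j^*=\int\Pi_{j,f_\varphi}\,Q^*(d\varphi)$. To do this from archives, compute (3) without study $j$ and call the result $\hat Q_{-j}$. The function $\hat f=\log\int e^{f_\varphi}\,\hat Q_{-j}(d\varphi)$ belongs to $\mathcal F$. Given the data and the other archives, the leaders for $\hat f$ in archive $j$ are independent draws from $\Pi_{j,\hat f}$.

This law is the mixture of the $\Pi_{j,f_\varphi}$ over the version of (3) in which study $j$ enters with its exact factor. Theorems 2.2 and 3.2 also hold for that version. By the data-processing inequality, their bounds apply to $\mathbb E\,\mathrm{KL}(\Pi_j^*;\Pi_{j,\hat f})$.

**Remark 2 (Beyond exchangeability).** Consider any joint prior, such as a meta-regression or a spatial model, in which the full conditional of each $\theta_j$ has the form $\nu_f$ with $f\in\mathcal F$. The posterior full conditional is $\Pi_{j,f}$. By Theorem 2.1(c), the archives support $k$ sweeps of the Gibbs sampler from a fixed starting point, with exactly the law that the sampler would have on the raw data.

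### 2.3 The normal random-effects model

The proof of Theorem 2.1 also works on $\mathbb R$ when $\int e^{d(0,x)}\pi(dx)<\infty$. Only the simple stopping rule is lost. Take $\nu=\mathcal N(0,\tau^2)$, populations $\mathcal N(\mu,\tau^2)$ with $|\mu|\le A$, and $d(x,y)=A|x-y|/\tau^2$. Let $D_j\sim\mathcal N(\theta_j,\sigma^2)$.

All the tilted posteriors are normal. In the proof of Theorem 2.2, Hoeffding's lemma can then be replaced by the normal moment generating function. With $g=f_{\mu'}$, the exponent in (5) becomes

$$\frac{\sigma^2}{k\tau^2}\cdot\frac{J(\mu-\mu')^2}{2(\sigma^2+\tau^2)}.$$

For a log-concave hyperprior, $Q^*$ is strongly log-concave, and hence sub-Gaussian about its mean with variance proxy $(\sigma^2+\tau^2)/J$. Taking $\mu'$ to be that mean gives, for all data and all $J$,

$$\mathbb E\,\mathrm{KL}(Q^*;\hat Q)\le-\frac12\log\Big(1-\frac{\sigma^2}{k\tau^2}\Big),\qquad k>\sigma^2/\tau^2.$$

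## 3 Theoretical properties

We return to compact $\Theta$. Let the studies be independent, with effects drawn from $P_{\varphi_0}$, and put $g=f_{\varphi_0}$. The average divergence between the laws of the raw data is

$$K_J(f)=\frac1J\sum_{j=1}^J\mathbb E_g\log\frac{\Pi_j(e^g)}{\Pi_j(e^f)},\qquad f\in\mathcal F_\nu.$$

### 3.1 Concentration with archives of fixed order

**Theorem 3.1.** *Suppose that $Q\{\|f_\varphi-g\|_\infty<\varepsilon\}>0$ for every $\varepsilon>0$. Then for every $k\ge1$ and $\varepsilon>0$,*

$$\hat Q\{\varphi:K_J(f_\varphi)\ge\varepsilon\}\to0\quad\text{almost surely as }J\to\infty.$$

The hyperprior may charge all of $\mathcal F_\nu$. Thus archives of order 1 eventually exclude all populations that the raw data separate from the truth at a positive rate.

### 3.2 Accuracy uniformly in the number of studies

**Theorem 3.2.** *Let $\varphi$ range over $\Phi\subset\mathbb R^p$. Suppose that there are positive constants $L,c,q_0,q_1,r_0$ such that:*

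- *(i) $\operatorname{osc}(f_\varphi-f_\psi)\le L|\varphi-\psi|$ on $\Phi$;*
- *(ii) $K_J(f_\varphi)\ge c|\varphi-\varphi_0|^2$ on $\Phi$;*
- *(iii) $Q$ has a density that is at most $q_1$ everywhere and at least $q_0$ on the ball of radius $r_0$ about $\varphi_0$.*

*Then, with the expectation taken over data and archives,*

$$\mathbb E\,\mathrm{KL}(Q^*;\hat Q)\le C/k\qquad\text{for every }k\ge1.$$

*The constant $C$ depends only on $p,L,c,q_0,q_1,r_0$, and in particular not on $J$.*

For point estimation the loss can be computed exactly. Let $\dot f$ be the gradient of $f_\varphi$ at $\varphi_0$. Let $I=\operatorname{Var}_g\{\Pi_{1,g}(\dot f)\}$ be the Fisher information in one study, and let $V=\mathbb E_g\operatorname{Var}_{\Pi_{1,g}}(\dot f)$ be the missing information.

**Proposition 3.3.** *Suppose that (i) and (ii) hold, the studies are identically distributed, and $\Phi$ is compact with $\varphi_0$ in its interior. Suppose also that $\varphi\mapsto f_\varphi\in C(\Theta)$ is twice continuously differentiable near $\varphi_0$. Then a maximizer $\hat\varphi$ of $\sum_j\hat\ell_j(f_\varphi)$ satisfies*

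$$\sqrt J(\hat\varphi-\varphi_0)\ \Rightarrow\ \mathcal N\big(0,\ I^{-1}+k^{-1}I^{-1}VI^{-1}\big).$$

## 4 Optimality of the format

Suppose that a study enters the update through a random log-factor $m(f)$ satisfying $|m(f)-m(g)|\le\|f-g\|_\infty$. Call $m$ *valid* if

$$\mathbb E_g\{m(f)-m(g)\}\le0\qquad\text{for all }f,g\in\mathcal F_\nu. \tag{6}$$

This is a minimal requirement. If it fails for a pair $f,g$, replicate the study under population $g$ and use a hyperprior on $\{f,g\}$. By the law of large numbers, the update concentrates on the wrong population $f$. The log-factor (2) is valid for every study, by Theorem 2.1(b).

### 4.1 Weighted samples and the original rule

Let a study report a probability measure $R$, computed from its data and independent randomness. Call $R$ *calibrated* if, when $\theta\sim\nu$, the conditional law of $\theta$ given $R$ is $R$.

**Theorem 4.1.** *The log-factor $m(f)=\log R(e^f)$ is valid if and only if $R$ is calibrated. If the posterior is almost surely non-atomic and $R$ has an atom with positive probability, then $R$ is not calibrated.*

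For non-atomic posteriors, this rules out combining (1) with draws, importance samples, thinned chains or positive quadrature rules of any finite size, fixed or random.

The theorem also clarifies the concentration result of Blomstedt et al., which assumes that the factor in (1) is the likelihood of the reported measure. When required for all populations in $\mathcal F_\nu$, that assumption is calibration, and so it cannot be weakened.

### 4.2 Lists of points

The map $w\mapsto\int w\,d\pi$ is additive, monotone and homogeneous. Theorem 4.1 forces a finite list to give up one of these properties, and we keep the last two.

A *monotone scheme* assigns to each $\pi$ a random finite list $x_1,\dots,x_N$ and a random function $\psi:\mathbb R^N\to\mathbb R$, and uses

$$m(f)=\psi\big(f(x_1),\dots,f(x_N)\big).$$

The function $\psi$ is nondecreasing in each argument and satisfies $\psi(u+c\mathbf 1)=\psi(u)+c$. It may carry unlimited side information. We require that a point mass $\delta_x$ be stored by listing only $x$, possibly repeated. The archive with rule (2) is a monotone scheme.

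**Theorem 4.2.** *If a monotone scheme is valid for every study, then $\mathbb EN\ge S(\pi)$ for every $\pi$ with bounded density with respect to $\nu$. The archive of order 1 attains this bound for all $\pi$ simultaneously.*

### 4.3 Arbitrary codes

We now remove all restrictions on the format and on its use, and count bits. Effects are recorded on a grid $\Theta_n\subset\Theta$ of $n$ points. We assume that each nonempty open set contains $n^{1-o(1)}$ grid points as $n\to\infty$, as is the case for regular grids on a cube.

An *instance* is a prior $\nu$ on $\Theta_n$ together with a study. A *code* turns the data and an independent public seed into a binary string, prefix-free for each seed. It may be randomized and may be tailored to the instance. Its *cost* is the expected length under $\nu$. Let $M$ denote the string together with the seed.

For $g\in\mathcal F$ and $h:\Theta_n\to\mathbb R$, consider the family $\nu_{g+ah}$ at $a=0$. The Fisher informations in the effect, the data and the message are

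$$I_\theta=\operatorname{Var}_g h(\theta),\qquad I_D=\operatorname{Var}_g\Pi_g(h),\qquad I_M=\operatorname{Var}_g\mathbb E_g\{h(\theta)\mid M\}.$$

A code has *efficiency profile* $\gamma:[0,1]\to[0,1]$ if

$$I_M/I_D\ge\gamma(I_D/I_\theta)\qquad\text{for all }g,h\text{ with }I_D>0.$$

For continuous $\gamma$ it is equivalent to require this only when $g$ has Lipschitz constant below 1. In that case $\nu_{g+ah}$ is an admissible population for small $|a|$.

**Theorem 4.3.**

*(a) In every instance, the archive of order $k$ has profile*

$$\gamma_k(b)=\frac{kb}{1+(k-1)b}.$$

*Given the data, it can be encoded in at most $kS(\Pi)\lceil\log_2n\rceil+ke^\Delta$ bits on average.*

*(b) Let $\gamma$ be continuous with $\liminf_{b\downarrow0}\gamma(b)/b\ge\kappa$ for some $\kappa\in(0,\infty)$. Let $\mathcal U$ be a nonempty weakly open set of probability measures on $\Theta$, and let $\varepsilon>0$. For all large $n$ there is an instance, with all its posteriors in $\mathcal U$, in which every code with profile $\gamma$ costs at least*

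$$\Big(\kappa\sup_{\pi\in\mathcal U}S(\pi)-\varepsilon\Big)\log_2n.$$

*Consequently, over instances with posteriors in $\mathcal U$, the minimax cost of profile $\gamma_k$ is $\{k\sup_{\mathcal U}S+o(1)\}\log_2n$.*

Since $S$ is continuous and $\mathcal U$ can be arbitrarily small, the archive is locally minimax at every posterior. It achieves this without knowing the likelihood, while its competitors may know it. When $\mathcal U$ is unrestricted, the constant is $k$ times the maximum diversity of $(\Theta,d)$. For the interval of Section 1.1 this is $k(1+\lambda a/2)$.

## 5 Related work

### 5.1 Hierarchical inference from posterior samples

Stored draws are reused in two-stage meta-analysis (Lunn et al., 2013) and in astronomy (Hogg et al., 2010). The classical theory of simulated likelihood makes the resulting bias negligible by letting the number of draws grow faster than $\sqrt J$ (Gouriéroux and Monfort, 1996).

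Essick and Farr (2022) argued from the Monte Carlo variance that a constant number of draws per study suffices. Talbot and Golomb (2023) recommended a growing number, and Heinzel and Vitale (2025) quantified both variance and bias. Our results show that, as $J\to\infty$, a constant number fails for some populations under (1) and suffices under (3).

The method of simulated scores (Hajivassiliou and McFadden, 1998) is consistent with a fixed number of simulations, with a variance of the type in Proposition 3.3. It requires a sampler at each parameter value, which the archive provides from a finite deposit. Randomized debiasing (Rhee and Glynn, 2015; Blanchet and Glynn, 2015) can also remove the bias at finite expected length. It gives up monotonicity and remains subject to Theorem 4.3. Remark 1 uses the idea of evaluating a pivot at a posterior draw (Johnson, 2007).

### 5.2 Poisson representations and coordinated sampling

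The identity behind Theorem 2.1(b) is the Poisson form of the Gumbel-max trick (de Haan, 1984; Maddison et al., 2014; Li and El Gamal, 2018). Its use for log-partition functions and for learning appears in Papandreou and Yuille (2011) and Hazan and Jaakkola (2012). The adaptive sampler in Theorem 2.1(c) is the soft local time construction of Popov and Teixeira (2015).

The closest precedent for the format is the multi-objective sample of Cohen (2015), a union of coordinated bottom-$k$ samples over a class of weights. The archive is a continuous, with-replacement version of it. For estimating subset sums, Cohen bounds inclusion probabilities from below in terms of the largest normalized weight in the class. She also shows that the union can be much larger than this bound.

The integral of that largest weight is the Shtarkov (1987) sum, which equals $S(\pi)$ for the Lipschitz class. Theorem 2.1 shows that in this class there is no excess, even for adaptive queries. To our knowledge, this fact, the guarantees for the superposterior and the three theorems of Section 4 are new.

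### 5.3 Compression of posteriors

Thinning methods (Riabiz et al., 2022) approximate integrals under a fixed posterior. Bansal et al. (2026) study the quantization of posteriors under a given simulator, and Wakayama and Banerjee (2026) develop additive finite-dimensional summaries of evidence for hierarchical models. The proof of Theorem 4.3(b) averages Fisher information over a basis of directions, a device familiar from communication-constrained estimation (Barnes et al., 2020).

## 6 Conclusion and future work

A posterior can be deposited once, as a short list of time-stamped draws, and then used in meta-analyses of any size. The integral in the update must be changed for this to work. Once it is, the smallest achievable size is given exactly by the diversity of the posterior.

The construction assumes independent exact draws, and it may inspect many more draws than it keeps. Extending it to Markov chain output and reducing this cost are natural next steps. The optimality results concern the whole Lipschitz class, so an analyst who commits in advance to a narrower family may need less. Finally, the bound for arbitrary codes is a minimax statement whose hard posteriors are rough at the scale of the grid. Posteriors known to have a simple parametric form can have shorter descriptions.

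# Supplementary material

We use the following facts throughout. Both $\hat\ell(f)$ and $\log\pi(e^f)$ are 1-Lipschitz in $f$ for the supremum norm. If $f,g\in\mathcal F_\nu$ and $h=f-g$, then $\nu_g(e^h)=1$, so $\min h\le0\le\max h$. Together with Hoeffding's lemma, this gives

$$\|h\|_\infty\le\operatorname{osc}(h),\qquad \mathrm{KL}(\nu_g;\nu_f)=-\nu_g(h)\le\operatorname{osc}(h)^2/8. \tag{7}$$

In particular $\|f\|_\infty\le\Delta$ on $\mathcal F_\nu$, and $\mathcal F_\nu$ is compact by the Arzelà–Ascoli theorem.

## Appendix A: Proof of Theorem 2.1

The pairs $(x_i,t_i)$ form a Poisson process on $\Theta\times(0,\infty)$ with intensity $\pi(dx)\,dt$.

**(a)** The number of points dominating a fixed pair $(x,t)$ is Poisson with mean $t\int e^{-d(x,y)}\pi(dy)=t/s_\pi(x)$. By the Mecke formula, the expected number of archived points in $B$ is

$$\int_B\int_0^\infty\sum_{r=0}^{k-1}e^{-t/s_\pi(x)}\frac{\{t/s_\pi(x)\}^r}{r!}\,dt\,\pi(dx)=k\int_Bs_\pi\,d\pi.$$

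**(b)** Put $u_i=t_ie^{-f(x_i)}$. By the mapping theorem, the pairs $(x_i,u_i)$ form a Poisson process with intensity $\pi(e^f)\,\pi_f(dx)\,du$. Order them by $u$. The locations are then i.i.d. from $\pi_f$, and the numbers $\Gamma_r=\pi(e^f)u_{(r)}$ are unit-rate arrival times.

If $l$ dominates $i$, the Lipschitz property gives

$$u_l<t_ie^{-d(x_i,x_l)-f(x_l)}\le u_i.$$

So each of the $k$ points with the smallest $u_i$ has fewer than $k$ dominators. These points are archived, and they are the leaders. Hence

$$\hat\ell(f)=\log\pi(e^f)-\frac1k\sum_{r=1}^k\log\Gamma_r.$$

**(c)** We use Proposition 4.1 of Popov and Teixeira (2015), in the following form. Let $\{(x_i,v_i)\}$ be a Poisson process with intensity $\pi(dx)\,dv$, let $w>0$ be $\pi$-integrable, and put $\xi=\min_iv_i/w(x_i)$. The minimizer $i^*$ is almost surely unique, and $x_{i^*}$ has law $w\pi/\pi(w)$. Moreover, $\{(x_i,v_i-\xi w(x_i)):i\ne i^*\}$ is a Poisson process with the original intensity, independent of $(x_{i^*},\xi)$.

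Start with $v_i=t_i$. At query $r$, apply this step with $w=e^{f_r}$. Return the minimizer, mark it as used, and subtract $\xi_re^{f_r(x_i)}$ from each remaining $v_i$. Run on the full process, this procedure gives answers with the required conditional laws, by induction on $r$.

It remains to show that it selects only archived points. After $r\le k$ steps, put $W=\sum_{a\le r}\xi_ae^{f_a}$. Almost surely, point $i$ has been used if and only if $t_i\le W(x_i)$. Also $W(y)\ge e^{-d(x,y)}W(x)$ for all $x,y$. If $l$ dominates a used point $i$, then

$$t_l<t_ie^{-d(x_i,x_l)}\le W(x_l),$$

so $l$ has been used as well. A used point therefore has at most $r-1$ dominators and is archived. By induction, the procedure gives the same answers when run on the archive alone. ∎

## Appendix B: Proof of Theorem 2.2

For one archive of $\pi$, fix $f\in\mathcal F$, put $h=f-g$, and let

$$Z(f)=\{\hat\ell(f)-\log\pi(e^f)\}-\{\hat\ell(g)-\log\pi(e^g)\}.$$

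The functions $g+ah$, $0\le a\le1$, lie in $\mathcal F$. The map $a\mapsto\hat\ell(g+ah)$ is a maximum of finitely many affine functions. For each fixed $a$, the set of leaders is almost surely unique, and the derivative is the average of $h$ over that set. The derivative of $\log\pi(e^{g+ah})$ is $\pi_{g+ah}(h)$.

Thus $Z(f)=\int_0^1Y_a\,da$, where, by Theorem 2.1(b), each $Y_a$ is distributed as the centred average of $h$ over $k$ independent draws from $\pi_{g+ah}$. Hence $\mathbb EZ(f)=0$. By Jensen's inequality and Hoeffding's lemma,

$$\mathbb Ee^{Z(f)}\le\int_0^1\mathbb Ee^{Y_a}\,da\le\exp\{\operatorname{osc}(h)^2/(8k)\}. \tag{8}$$

Now put $Z_\Sigma(\varphi)=\sum_jZ_j(f_\varphi)$, which is bounded. Since $d\hat Q/dQ^*=e^{Z_\Sigma}/Q^*(e^{Z_\Sigma})$, we have $\mathrm{KL}(Q^*;\hat Q)=\log Q^*(e^{Z_\Sigma})-Q^*(Z_\Sigma)$. The second term has mean zero, so

$$\mathbb E\,\mathrm{KL}(Q^*;\hat Q)=\mathbb E\log Q^*(e^{Z_\Sigma}). \tag{9}$$

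Jensen's inequality, the independence of the archives and (8) give (5). If some studies enter with their exact factors, set $Z_j=0$ for them, both here and in Appendix C. ∎

## Appendix C: Proofs for Section 3

### C.1 Theorem 3.1

Put $\hat K_J(f)=J^{-1}\sum_j\{\hat\ell_j(g)-\hat\ell_j(f)\}$. Its summands are independent and bounded by $2\Delta$, and its mean is $K_J(f)$ by Theorem 2.1(b). Hoeffding's inequality and the Borel–Cantelli lemma give $\hat K_J(f)-K_J(f)\to0$ almost surely for each $f$. Both functions are 1-Lipschitz on the compact set $\mathcal F_\nu$, so the convergence is almost surely uniform.

Once the uniform error is below $\varepsilon/4$, we have $\hat K_J\ge3\varepsilon/4$ on $\{K_J\ge\varepsilon\}$ and $\hat K_J\le\varepsilon/2$ on $\{\|f-g\|_\infty<\varepsilon/4\}$. Therefore

$$\hat Q\{K_J(f_\varphi)\ge\varepsilon\}\le\frac{e^{-J\varepsilon/4}}{Q\{\|f_\varphi-g\|_\infty<\varepsilon/4\}}\to0.\qquad∎$$

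### C.2 Theorem 3.2

All constants below depend only on $p,L,c,q_0,q_1,r_0$. Put $U(\varphi)=J|\varphi-\varphi_0|^2$ and

$$\Lambda(\varphi)=\sum_j\log\frac{\Pi_j(e^{f_\varphi})}{\Pi_j(e^g)},\qquad\hat\Lambda(\varphi)=\sum_j\{\hat\ell_j(f_\varphi)-\hat\ell_j(g)\}.$$

Let $X$ be either of these processes. It is a sum of $J$ independent $L$-Lipschitz functions vanishing at $\varphi_0$, and $\mathbb EX=-JK_J\le-cU$.

By Hoeffding's lemma, $X-\mathbb EX$ has sub-Gaussian increments for the metric $L\sqrt J|\varphi-\psi|$. Dudley's inequality bounds the sub-Gaussian norm of the supremum of the increments of such a process by a constant times its entropy integral (van der Vaart and Wellner, 1996, Corollary 2.2.5). Applied on a Euclidean ball, it shows that the nonnegative variable $W_r=\sup_{U\le r^2}(X-\mathbb EX)$ satisfies $\mathbb EW_r^3\le C_1r^3$.

Split $\Phi$ into $\{U\le1\}$ and the shells $\{4^i<U\le4^{i+1}\}$, $i\ge0$. Since $(w-a)_+\le w^3/a^2$ for $w\ge0$ and $a>0$,

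$$\mathbb E\sup_\Phi\,(X+cU/2)\le\mathbb EW_1+\sum_{i\ge0}\mathbb E\big(W_{2^{i+1}}-c4^i/2\big)_+\le C_2.$$

By (iii), $Q(e^{-cU/4})\le C_3J^{-p/2}$. Hence, for both choices of $X$,

$$\mathbb E\log Q(e^{X+cU/4})\le-\tfrac p2\log J+C_4. \tag{10}$$

Next let $B=\{U\le r_0^2\}$, so that $Q(B)\ge c_1J^{-p/2}$. By data processing and (7), $JK_J(f_\varphi)\le L^2r_0^2/8$ on $B$. Restricting the integral to $B$ and applying Jensen's inequality gives

$$\mathbb E\log Q(e^\Lambda)\ge\log Q(B)-L^2r_0^2/8\ge-\tfrac p2\log J-C_5. \tag{11}$$

Subtract (11) from (10), and recall that $\hat\Lambda=\Lambda+Z_\Sigma$. With $C_6=C_4+C_5$, the two choices of $X$ give

$$\mathbb E\log Q^*(e^{cU/4})\le C_6,\qquad \mathbb E\log Q^*(e^{Z_\Sigma})\le C_6.$$

Put $k_0=L^2/(2c)$. If $k\ge k_0$, apply Theorem 2.2 conditionally on the data, followed by Jensen's inequality:

$$\mathbb E\,\mathrm{KL}(Q^*;\hat Q)\le\mathbb E\log Q^*\big(e^{(k_0/k)\,cU/4}\big)\le\frac{k_0}{k}C_6.$$

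If $k<k_0$, then (9) gives $\mathbb E\,\mathrm{KL}(Q^*;\hat Q)\le C_6\le k_0C_6/k$. ∎

### C.3 Proposition 3.3

Theorem 5.23 of van der Vaart (1998) concerns a consistent maximizer of a sum of i.i.d. criteria. It assumes that the criterion is Lipschitz with a square-integrable constant and is almost surely differentiable at $\varphi_0$. It also assumes that the mean criterion has a second-order expansion at its maximum $\varphi_0$, with nonsingular Hessian $-H$. The limit is then normal with covariance $H^{-1}\Sigma H^{-1}$, where $\Sigma$ is the second-moment matrix of the gradient.

Consistency follows from (ii) and the uniform convergence in C.1. The criterion $\hat\ell_1(f_\varphi)-\hat\ell_1(g)$ is $L$-Lipschitz. Almost surely the leaders do not change near $\varphi_0$, so the gradient exists and is the average of $\dot f$ over them. By Theorem 2.1(b), it has mean $\nu_g(\dot f)=0$ and covariance $I+V/k$.

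The mean criterion is $-K_1(f_\varphi)$. The likelihood $\Pi_1(e^{f_\varphi})$ is bounded away from zero and has two bounded continuous derivatives near $\varphi_0$, so the information identity gives $H=I$. This matrix is nonsingular by (ii). ∎

## Appendix D: Proofs of Theorems 4.1 and 4.2

### D.1 Theorem 4.1

If $R$ is calibrated, its law under $f\in\mathcal F_\nu$ has density $\mathbb E_\nu(e^{f(\theta)}\mid R)=R(e^f)$ with respect to its law under $\nu$. The left side of (6) is then minus a Kullback–Leibler divergence, so $m$ is valid.

Conversely, assume (6). For every $w$ with $\log w\in\mathcal F$, normalized or not, the functional

$$v\mapsto\mathbb E_\nu\{w(\theta)\log R(v)\}-\nu(w)\log\nu(v),\qquad\log v\in\mathcal F,$$

is maximized at $v=w$. Let $h$ and $u$ be any Lipschitz functions. For small $|a|$ and $|b|$ we may take $w=1+ah$ and $v=w+bu$. Differentiating at $b=0$ gives

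$$\mathbb E_\nu\Big\{\frac{1+ah(\theta)}{1+aR(h)}R(u)\Big\}=\nu(u).$$

Subtract the case $a=0$ and expand in powers of $a$. All the variables are bounded, so

$$\mathbb E_\nu\big[\{h(\theta)-R(h)\}R(h)^rR(u)\big]=0\qquad\text{for all integers }r\ge0. \tag{12}$$

Apply (12) to the pair $(h+bu,1)$ in place of $(h,u)$, and differentiate at $b=0$:

$$\mathbb E_\nu\big[\{u(\theta)-R(u)\}R(h)^r\big]+r\,\mathbb E_\nu\big[\{h(\theta)-R(h)\}R(h)^{r-1}R(u)\big]=0.$$

The second term is absent for $r=0$, and otherwise vanishes by (12). Thus $u(\theta)-R(u)$ is orthogonal to every $R(h)^r$.

By polarization, the functions $R\mapsto R(h)^r$ span an algebra. This algebra contains the constants and separates the points of the compact space of probability measures on $\Theta$. The Stone–Weierstrass theorem gives $\mathbb E_\nu\{u(\theta)\mid R\}=R(u)$ for every Lipschitz $u$. Hence $R$ is calibrated.

For the last claim, calibration implies

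$$\mathbb P_\nu\{\theta\text{ is an atom of }R\}=\mathbb E_\nu\sum_xR(\{x\}).$$

Given the data, $\theta$ is independent of $R$ and has a non-atomic law, while $R$ has at most countably many atoms. The left side is therefore zero, and $R$ almost surely has no atoms. ∎

### D.2 Theorem 4.2

Monotonicity and $\psi(u+c\mathbf 1)=\psi(u)+c$ imply

$$m(f+h)-m(f)\le\max_ih(x_i). \tag{13}$$

In particular, $m$ is 1-Lipschitz. Let $\bar m(f)=\mathbb E\{m(f)-m(0)\}$ when the input is $\pi$.

*Step 1: validity forces $\bar m(f)=\log\pi(e^f)$.* Choose $\epsilon>0$ with $\epsilon\,d\pi/d\nu\le1$. Consider the study that outputs a blank with probability $\epsilon\,(d\pi/d\nu)(\theta)$ and otherwise reveals $\theta$. Its posterior is $\pi$ after a blank and $\delta_\theta$ otherwise. For $f,g\in\mathcal F_\nu$ and $h=f-g$, condition (6) reads

$$\epsilon\,\pi(e^g)\{\bar m(f)-\bar m(g)\}+\nu_g(h)-\epsilon\,\pi(e^gh)\le0.$$

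Jensen's inequality gives $\pi_g(h)\le\log\pi(e^f)-\log\pi(e^g)$. Using also (7) and $\pi(e^g)\ge e^{-\Delta}$, we find that $E(f)=\bar m(f)-\log\pi(e^f)$ satisfies

$$E(f)-E(g)\le\frac{e^\Delta}{8\epsilon}\operatorname{osc}(f-g)^2.$$

Neither side changes when constants are added to $f$ or $g$, so the inequality holds on the whole convex set $\mathcal F$. Divide the segment from $g$ to $f$ into $r$ equal parts, sum, and let $r\to\infty$. This gives $E(f)\le E(g)$. By symmetry $E$ is constant, and $E(0)=0$.

*Step 2: counting points.* We may assume $\mathbb EN<\infty$. Let $\iota=\mathbb E\sum_i\delta_{x_i}$. Take $f\in\mathcal F$, $\beta\in(0,1)$ and a Lipschitz function $h\ge0$. For small $a>0$ we have $\beta f+ah\in\mathcal F$, so Step 1 and (13) give

$$\log\pi(e^{\beta f+ah})-\log\pi(e^{\beta f})\le a\,\iota(h).$$

Divide by $a$, let $a\downarrow0$, and then let $\beta\uparrow1$. This yields $\pi_f(h)\le\iota(h)$, so $\iota\ge\pi_f$ as measures.

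Now take $f=-d(z,\cdot)$, with $z$ in a countable dense set. The part of $\iota$ that is absolutely continuous with respect to $\pi$ has density at least $\sup_ze^{-d(z,x)}s_\pi(z)$ almost everywhere. By continuity this is at least $s_\pi(x)$. Hence $\mathbb EN\ge S(\pi)$. Attainment follows from Theorem 2.1. ∎

## Appendix E: Proof of Theorem 4.3

### E.1 Upper bound

Use the arrival times as the public seed. For each $i$ with $t_i\le e^\Delta t_k$, send one bit saying whether draw $i$ is archived, followed by its location if it is. For each seed this code is prefix-free. The expected number of flag bits is $k+(e^\Delta-1)\mathbb Et_k=ke^\Delta$, and Theorem 2.1(a) accounts for the locations.

Centre $h$ so that $\nu_g(h)=0$. Let $T$ be the average of $h$ over the leaders for $g$, which is a function of $M$. Given the data, $\theta$ and the leaders are independent draws from $\Pi_g$. Therefore

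$$\mathbb E_g\{Th(\theta)\}=I_D,\qquad\mathbb E_gT^2=I_D+(I_\theta-I_D)/k.$$

Conditioning on $M$ in the first identity and applying the Cauchy–Schwarz inequality gives $I_D^2\le I_M\,\mathbb E_gT^2$. This is $I_M/I_D\ge\gamma_k(I_D/I_\theta)$.

### E.2 Lower bound

*The instance.* Weak convergence of $\pi$ implies uniform convergence of $s_\pi$, so $S$ is weakly continuous. Given $\delta\in(0,1/2)$, we can therefore choose a finitely supported measure $\mu=\sum_{a=1}^A\mu_a\delta_{z_a}\in\mathcal U$, with distinct $z_a$, positive $\mu_a$ and $S(\mu)\ge(1-\delta)\sup_{\mathcal U}S$.

Put $s_a=\mu_as_\mu(z_a)\in(0,1]$, so that $\sum_as_a=S(\mu)$. Choose an integer $r$ such that

$$\gamma(s_a/r)\ge(1-\delta)\kappa s_a/r\qquad\text{for all }a.$$

Let $\eta>0$ be small. For large $n$ there are pairwise disjoint blocks $C_{al}\subset\Theta_n$, for $a\le A$ and $l\le r$, with $C_{al}$ within distance $\eta$ of $z_a$. They can be given a common size $q$ that is a power of two, with $\log q\sim\log n$.

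Let the data be $Y=(Y_{al})$, with independent coordinates that are uniform on their blocks. Given $Y$, let $\theta$ have law

$$\Pi=\sum_{a,l}\frac{\mu_a}{r}\,\delta_{Y_{al}}.$$

This joint law defines a prior $\nu$ and a study with posterior $\Pi$. The Wasserstein distance from $\Pi$ to $\mu$ is at most $\eta$, so $\Pi\in\mathcal U$ when $\eta$ is small.

*The information in one block.* Fix $(a,l)$, and put $g=-d(z_a,\cdot)$ and $b=s_a/r$. Identify $C_{al}$ with the group $\mathbb Z_2^{\log_2q}$. Let $h$ be one of its $q-1$ nonconstant characters, which take the values $\pm1$, extended by zero outside the block.

Since $g$ is 1-Lipschitz, both $\Pi(e^g)$ and $\nu(e^g)$ are within a factor $e^\eta$ of $\mu(e^g)=1/s_\mu(z_a)$. Hence the likelihood ratio of the data is $\rho=\Pi(e^g)/\nu(e^g)=1+O(\eta)$, and

$$\Pi_g(h)=b\,h(Y_{al})+O(\eta),\qquad\Pi_g(h^2)=b+O(\eta).$$

Here and below, the implied constants do not depend on $n$, $h$ or the code. Using

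$$\mathbb E_g\{h(\theta)\mid M\}=\frac{\mathbb E_\nu\{\rho\,\Pi_g(h)\mid M\}}{\mathbb E_\nu(\rho\mid M)}$$

and $\mathbb E_\nu h(Y_{al})=0$, we obtain

$$I_\theta=b+O(\eta),\qquad I_D=b^2+O(\eta),\qquad I_M=b^2\,\mathbb E_\nu\big[\mathbb E_\nu\{h(Y_{al})\mid M\}^2\big]+O(\eta).$$

Because $\gamma$ is continuous, we can fix $\eta$, independently of $n$, so that every code with profile $\gamma$ satisfies

$$\mathbb E_\nu\big[\mathbb E_\nu\{h(Y_{al})\mid M\}^2\big]\ge(1-2\delta)\kappa s_a/r \tag{14}$$

for all $a$, $l$ and $h$.

*From information to bits.* Let $p(y)=\mathbb P_\nu(Y_{al}=y\mid M)$. Summing over the nonconstant characters, Parseval's identity gives

$$\sum_h\mathbb E_\nu\{h(Y_{al})\mid M\}^2=q\sum_yp(y)^2-1\le(q-1)\max_yp(y).$$

Averaging (14) over $h$ therefore shows that $Y_{al}$ can be guessed from $M$ with probability at least $(1-2\delta)\kappa s_a/r$. By Fano's inequality, the mutual information in bits satisfies

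$$\mathrm{MI}(Y_{al};M)\ge(1-2\delta)\frac{\kappa s_a}{r}\log_2q-1.$$

The expected length of a prefix-free string is at least its entropy given the seed. That entropy is at least $\mathrm{MI}(Y;M)$, because the seed is independent of $Y$. Since the coordinates of $Y$ are independent, the cost is at least

$$\mathrm{MI}(Y;M)\ge\sum_{a,l}\mathrm{MI}(Y_{al};M)\ge(1-2\delta)\kappa S(\mu)\log_2q-Ar.$$

Taking $\delta$ small and then $n$ large proves (b). The final assertion follows from (a) and (b), since $\gamma_k(b)/b\to k$ as $b\downarrow0$. ∎
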